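# Optimal Interference Pricing for δ-Coupled Femtocell Networks: A Three-Halves-Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macrocell base station sells an interference margin to femtocell users at user-specific prices. Kang, Zhang and Motani found the revenue-maximizing prices when the femtocells do not interfere with one another. This paper extends their theorem to *δ-coupled* networks, in which the normalized cross gains into and out of each user sum to at most $\delta\le1/2$. Let the *load* $s$ be one plus the largest signal-to-noise ratio in the interference-free solution, computed for a margin enlarged by the factor $1+\delta$. If $s<\delta^{-3/2}$, the Stackelberg equilibrium powers are unique, and the optimal prices follow a corrected square-root rule. For fixed $\delta$ and a fixed load bound in this range, they are computable in time quadratic in the number of users and polylogarithmic in the accuracy. The exponent is optimal: for every load bound above $\sqrt2(1+\delta/2)\delta^{-3/2}$, the optimal revenue is NP-hard to approximate within some constant factor. In terms of the largest equilibrium signal-to-interference-plus-noise ratio, the same transition lies between $1/\delta-1$ and $1/\delta-1/2$.

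**Index Terms.** Femtocell networks, Stackelberg game, non-uniform pricing, power control, computational complexity.

## I. Introduction

When femtocells reuse the uplink band of a macrocell, the **macrocell base station** (MBS) can limit the interference it receives by charging for it. Kang, Zhang and Motani [1] modeled this as a Stackelberg game led by the MBS. Their main result [1, Theorem 4.1] gives the optimal non-uniform prices in the *sparsely deployed scenario*, where all gains between different femtocells vanish. For the *densely deployed scenario*, they bound the revenue by freezing the interference at its best and worst values. They call that case NP-hard because the users may have several equilibria, but give no reduction.

Several related pricing problems have been studied. In [2], price differentiation was analyzed for users that do not interfere. In [3], [4], uplink prices were designed for cognitive radio users served by a common base station, and in [5] a branch-and-bound method was proposed. In [6], the dense problem was written as a sum of ratios in the transmit powers, a step also used here. A linear programming reformulation was then stated there. However, its substitution $p_i=y_i/z_i$ uses a different $z_i$ for each user, so the interference constraint does not become linear. Theorem 5.1 below excludes an efficient exact reformulation of this kind unless P = NP.

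The sum of ratios is equivalent to a weighted sum of mean-square errors under a total power constraint. The closest positive result known to us is therefore that of Tan, Chiang and Srikant [7], who solve that problem when an associated matrix has a nonnegative quasi-inverse. This sign condition can fail for every margin, however weak the coupling is (Example 3). For the different objective of sum rate, NP-hardness was proved in [8], and a globally convergent method for convex cases was recently given in [9].

This paper determines, up to a small constant factor, how large the load can be before the dense problem becomes intractable. Its contributions are as follows.

- **Optimal prices.** The theorem of [1] is extended to δ-coupled networks, $\delta\le1/2$, with load below $\delta^{-3/2}$. The extension also holds whenever an equilibrium has every signal-to-interference-plus-noise ratio (SINR) below $1/\delta-1$. The number of users, their weights and the interference graph are arbitrary.
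- **Hardness.** For each such $\delta$, there is no polynomial-time approximation scheme, unless P = NP, once the load may exceed $\sqrt2(1+\delta/2)\delta^{-3/2}$ and the SINRs may exceed $1/\delta-1/2$. The users' equilibrium in the hard instances is unique for all prices.
- **Arbitrary margins.** In a δ-coupled network, an explicit allocation earns at least $1/(1+\delta)$ of the optimal revenue for every margin.

Three ingredients are borrowed. The stationarity equations use interference prices [10] in the familiar uplink–downlink dual form. Comparing fixed points by their largest coordinate ratio is standard in power control [11]. Encoding MAX-CUT with two-state gadgets follows Sly [12]. The new steps are a global comparison inequality for a non-monotone pricing map, an a priori bound on its fixed points, and a gadget that nearly attains this bound.

Sections II and III describe the model and the game. Sections IV and V treat moderate and heavy loads. Section VI gives examples, and Section VII concludes. The longer proofs are in the appendix.

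## II. System Model

We use the model of [1]. User $i\in\{1,\dots,N\}$ transmits with power $p_i\ge0$ to its own home base station. The gain from user $j$ to station $i$ is $h_{i,j}\ge0$, with $h_{i,i}>0$. The gain from user $i$ to the MBS is $g_i>0$. The noise power is $\sigma^2>0$, and $\lambda_i>0$ is the value of a unit of rate to user $i$. Put

$$x_i=\frac{h_{i,i}p_i}{\sigma^2},\qquad n_i=\frac{g_i\sigma^2}{h_{i,i}},\qquad t_i=\sqrt{\frac{\lambda_i}{n_i}}.$$

Let $A$ and $B$ have zero diagonals and, for $i\ne j$, entries

$$a_{ij}=\frac{h_{i,j}}{h_{j,j}},\qquad b_{ij}=\frac{n_j}{n_i}a_{ji}=\frac{g_jh_{j,i}}{g_ih_{j,j}}.$$

The SINR of user $i$ is $\gamma_i=x_i/I_i(x)$, where $I_i(x)=1+(Ax)_i$. The interference at the MBS is $P(x)=n^Tx$.

*Definition 2.1:* The network is **δ-coupled** if every row sum of $A$ and of $B$ is at most $\delta$.

Throughout, the network is δ-coupled with $0<\delta\le1/2$. Since $n_ib_{ij}=n_ja_{ji}$, we also have

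$$n^TA\preceq\delta n^T,\qquad n^TB\preceq\delta n^T.\tag{1}$$

**Notation:** The relations $\preceq$ and $\prec$ hold in every coordinate, $\mathbf 1$ is the all-one vector, $\mathrm{Id}$ is the identity matrix, and $y^+=\max(y,0)$.

## III. Problem Formulation

### A. Stackelberg Game Formulation

The MBS announces prices $\mu_i\in(0,\infty]$, where an infinite price excludes a user. Each user then solves the following problem.

*Problem 3.1:* Maximize $\lambda_i\log(1+\gamma_i)-\mu_ig_ip_i$ over $p_i\ge0$.

The best response is

$$x_i=\big(t_i^2/\mu_i-I_i(x)\big)^+.\tag{2}$$

This map is a δ-contraction in the maximum norm. Hence every price vector induces exactly one **Nash equilibrium** (NE).

### B. Stackelberg Equilibrium

A **Stackelberg equilibrium** (SE) is a price vector, together with its NE, that maximizes the revenue $\sum_i\mu_ig_ip_i$ subject to $P(x)\le Q$. Here $Q>0$ is the margin.

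By (2), an active user faces the price $\mu_i=t_i^2/(x_i+I_i(x))$. Conversely, these prices induce any given $x\succeq0$ if the silent users are excluded. Thus, as in [6], the SE power vectors are exactly the solutions of the next problem.

*Problem 3.2:*

$$R^*=\max\{R(x):x\succeq0,\ P(x)\le Q\},\qquad R(x)=\sum_i\frac{\lambda_ix_i}{x_i+I_i(x)}.$$

Define $P_0(q)=\sum_in_i(t_i/q-1)^+$. For $A=0$, [1, Theorem 4.1] states that the optimal price is $qt_i$ if $t_i>q$ and $\infty$ otherwise, where $P_0(q)=Q$.

*Definition 3.1:* Let $\hat q$ solve $P_0(\hat q)=(1+\delta)Q$. The **load** is $s=\max_it_i/\hat q$.

The load can be computed from the data after one sort.

## IV. Densely Deployed Scenario: Moderate Load

We first characterize the optimal prices and then show how to compute them.

### A. Non-Uniform Pricing

For $q>0$ and a positive vector $z=(I,J)\in\mathbb R^{2N}$, define

$$X_i(z,q)=\Big(\frac{t_i}{q}\sqrt{\frac{I_i}{J_i}}-I_i\Big)^+,\qquad U_i(z,q)=\Big(\frac{t_i}{q}\sqrt{\frac{J_i}{I_i}}-J_i\Big)^+,$$

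and $T_q(z)=(\mathbf 1+AX,\ \mathbf 1+BU)$. Consider the system

$$z=T_q(z),\qquad P(X(z,q))=Q.\tag{3}$$

At a fixed point, $I_i$ measures the interference that user $i$ suffers, and $J_i$ measures the harm it causes. Moreover,

$$X_i=\gamma_iI_i,\qquad U_i=\gamma_iJ_i,\qquad \gamma_i=\Big(\frac{t_i}{q\sqrt{I_iJ_i}}-1\Big)^+.\tag{4}$$

*Proposition 4.1:* Every solution of Problem 3.2 equals $X(z,q)$ for a solution of (3). For each $q>0$, the function $R-q^2P$ attains its maximum on $x\succeq0$, and every maximizer equals $X(z,q)$ for a fixed point $z$ of $T_q$.

*Proof:* See Appendix A. ∎

Problem 3.2 is not convex, so these conditions need not be sufficient. The next result certifies global optimality by a test at a single point.

*Proposition 4.2:* Let $z=(I,J)$ be a fixed point of $T_q$ with

$$AI\prec\mathbf 1,\qquad BJ\prec\mathbf 1.\tag{5}$$

Then $T_q$ has no other fixed point, and $x=X(z,q)$ is the unique maximizer of $R-q^2P$. If $P(x)=Q$, then $x$ is the unique solution of Problem 3.2.

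*Proof:* See Appendix B. ∎

To apply this test before solving (3), we need bounds on its solutions.

*Proposition 4.3:* Every solution of (3) satisfies

$$q\ge\hat q,\qquad z\preceq\frac{2+\delta^2s^2}{1+2\delta}\,\mathbf 1.$$

If its SINRs are at most $\Gamma<1/\delta$, then also $z\preceq(1-\delta\Gamma)^{-1}\mathbf 1$.

*Proof:* See Appendix C. ∎

***Theorem 4.1:*** Let the network be δ-coupled with $0<\delta\le1/2$, and assume one of the following.

**(a)** The load satisfies $s<\delta^{-3/2}$. Equivalently,

$$Q<\frac1{1+\delta}\sum_in_i\Big(\frac{t_i}{\delta^{3/2}\max_jt_j}-1\Big)^+.$$

In this case put $L=(2+\delta^2s^2)/(1+2\delta)$.

**(b)** Some SE has all SINRs at most $\Gamma$, where $\Gamma<1/\delta-1$. In this case put $L=1/(1-\delta\Gamma)$.

Then $L<1/\delta$, and (3) has exactly one solution with $z\preceq L\mathbf 1$. Under (a), it has no other solution. The SE power vector is unique, equals $X(z,q)$, and is induced by

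$$\mu_i^*=\begin{cases}q\sqrt{\dfrac{\lambda_ih_{i,i}}{g_i\sigma^2}}\sqrt{\dfrac{J_i}{I_i}},&t_i>q\sqrt{I_iJ_i},\\[2mm]\infty,&\text{otherwise.}\end{cases}\tag{6}$$

*Proof:* In both cases, $L<1/\delta$ is a rearrangement of the hypothesis. Propositions 4.1 and 4.3 give a solution with $z\preceq L\mathbf 1$, and under (a) every solution obeys this bound. Each such solution satisfies (5), so $X(z,q)$ is the unique optimum by Proposition 4.2.

This optimum determines $I$ and $\gamma$. It also determines $q$: at a solution, $U_i=t_i^2X_i/(q^2(X_i+I_i)^2)$, and $n^TU=Q$ by Appendix C. Hence $U$ and $J$ are determined as well. Finally, (6) is the formula $\mu_i=t_i^2/(X_i+I_i)$ for active users. ∎

*Remark:* If $A=0$, the network is δ-coupled for every $\delta>0$, and $s$ stays bounded as $\delta\to0$. Thus (a) holds for every $Q$ with a small enough $\delta$. Since $I=J=\mathbf 1$, formula (6) then becomes [1, Theorem 4.1].

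### B. Computation of the Prices

Put $L'=(L+1/\delta)/2$, $\kappa=1+\delta-1/L'<1$, and $\Theta=1+\sum_in_i/Q$. For an accuracy $\epsilon\in(0,1)$, let $\zeta=c_0\epsilon/\Theta$. The small constant $c_0$ and the power of two $G\ge2$ below depend only on $\delta$ and $L$.

*Algorithm 4.1: Clipped Price Iteration*

- *Step 1:* Start with the interval $[\hat q,\,2\sqrt L\,\hat q]$.
- *Step 2:* Take $G+1$ geometrically spaced values of $q$ in the interval, including its endpoints. For each, iterate $z\leftarrow\min(T_q(z),L'\mathbf 1)$ from $z=\mathbf 1$ for $r$ steps, where $r\ge1$ is the least integer with $\kappa^r\log L'\le\zeta$. Keep $q$ if the result $\tilde z$ satisfies $\tilde z\preceq\sqrt{LL'}\,\mathbf 1$, and set $\tilde x=X(\tilde z,q)$.
- *Step 3:* If a kept value has $|P(\tilde x)-Q|\le\epsilon Q/4$, output the prices that induce $\min(1,Q/P(\tilde x))\,\tilde x$ and stop.
- *Step 4:* Otherwise, take as new endpoints the largest kept $q$ with $P(\tilde x)>Q$ and the smallest kept $q$ with $P(\tilde x)<Q$. Return to Step 2.

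***Theorem 4.2:*** Assume the hypotheses of Theorem 4.1, with $\delta$ and $L$ given. Algorithm 4.1 returns prices whose NE respects the margin and earns at least $(1-\epsilon)R^*$. It uses $O(N^2\log^2(2\Theta/\epsilon))$ arithmetic operations and square roots, with a constant depending only on $\delta$ and $L$. The value $L$ may be replaced by any larger number below $1/\delta$.

*Proof:* See Appendix D. ∎

## V. Densely Deployed Scenario: Heavy Load

### A. Hardness of Non-Uniform Pricing

Neither hypothesis of Theorem 4.1 can be relaxed by much. Write $s_1=\sqrt2(1+\delta/2)\delta^{-3/2}$.

***Theorem 5.1:*** Fix $0<\delta\le1/2$ and $\eta>0$. There is $\alpha>0$ such that approximating $R^*$ within a factor $1+\alpha$ is NP-hard for δ-coupled networks with rational data. This remains true when $s\le s_1+\eta$ and every SE has all SINRs at most $1/\delta-1/2+\eta$.

*Proof:* See Appendix E. ∎

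For fixed $\delta$, the results compare as follows.

| Fixed bound on | Efficiently solvable if below | No approximation scheme if above (unless P = NP) |
|---|---|---|
| load | $\delta^{-3/2}$ | $\sqrt2(1+\delta/2)\delta^{-3/2}$ |
| equilibrium SINR | $1/\delta-1$ | $1/\delta-1/2$ |

### B. Pricing for an Arbitrary Margin

*Proposition 5.1:* Let $r_i=(1-\hat q/t_i)^+$, $D=\operatorname{diag}(r)$, and $W=(\mathrm{Id}+A)/(1+\delta)$. For every δ-coupled network and every $Q$, the vector

$$x=(1+\delta)^{-1}(\mathrm{Id}-DW)^{-1}r$$

is feasible and satisfies $R(x)\ge R^*/(1+\delta)$.

*Proof:* We have $W\mathbf 1\preceq\mathbf 1$, $n^TW\preceq n^T$ and $\max_i r_i<1$. Hence $x=(1+\delta)^{-1}\sum_{k\ge0}(DW)^kr\succeq0$. Expand $n^T(DW)^kr$ over index sequences $i_0,\dots,i_k$, and use

$$r_{i_0}\cdots r_{i_k}\le\frac1{k+1}\sum_lr_{i_l}^{k+1}.$$

The two bounds on $W$ give $n^T(DW)^kr\le\sum_in_ir_i^{k+1}$. Summing over $k$ yields $P(x)\le P_0(\hat q)/(1+\delta)=Q$.

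By construction, $x_i/(x_i+I_i(x))=r_i/(1+\delta)$. Finally, $\sum_i\lambda_ir_i$ is the optimal revenue for $A=0$ and margin $(1+\delta)Q$, which is at least $R^*$. ∎

## VI. Numerical Results

The following examples are exact and can be checked by substitution. In all of them, $\sigma^2=h_{i,i}=g_i=1$, and unlisted cross gains are zero.

### A. Example 1: Correction of the Prices

Let $\lambda=(4,1)$, $h_{2,1}=\delta=0.1$ and $Q=22.4$. The load is $17.76<\delta^{-3/2}$. System (3) is solved by $q=10/81$, $I=(1,2.25)$ and $J=(1.44,1)$. The optimal powers are $(12.5,9.9)$, and the prices are $(8/27,20/243)$. The price ratio is $3.6$, whereas the interference-free rule gives $2$.

### B. Example 2: Order of Admission

Let $t=(11,1.9,1.5)$, $h_{1,2}=h_{2,1}=0.1$ and $Q=10.5$. Then $q=1$ and $I=J=(1,2,1)$ satisfy (3) and (5). The optimal powers are $(10,0,0.5)$. User 3 is admitted and user 2 is not, so the admission order of the sparse scenario no longer applies.

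### C. Example 3: A Large Ring

Take a directed ring with $h_{i+1,i}=\delta$. The quasi-inverse condition of [7] requires $(\mathrm{Id}+A+\mathbf 1n^T/Q)^{-1}$ to have no positive off-diagonal entry. By the Sherman–Morrison formula, its $(3,1)$ entry exceeds $\delta^2/2-1/N$. The condition therefore fails for every $Q$ once $N\ge2/\delta^2$.

For equal weights and $\delta=0.01$, Theorem 4.1(a) covers $Q/N\le989$ for every $N$. Test (5) certifies the symmetric allocation for all $Q/N<9900$, where the interference approaches 99 times the noise.

## VII. Conclusion

In δ-coupled networks with $\delta\le1/2$, the square-root pricing rule of [1] survives mutual interference, with one correction factor per user, for loads below $\delta^{-3/2}$. A constant factor beyond this load, the optimal revenue becomes NP-hard to approximate. The exact transition points within the two windows of Section V-A remain open.

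## Appendix

### A. Proof of Proposition 4.1

Since $R$ is bounded and $n\succ0$, the function $R-q^2P$ attains its maximum. A maximizer satisfies $\partial_iR\le q^2n_i$, with equality if $x_i>0$.

A solution of Problem 3.2 satisfies the same conditions with a multiplier $\nu\ge0$ in place of $q^2$, because the constraints are linear. It is nonzero, and

$$\nu P(x)=\sum_ix_i\partial_iR=\sum_i\frac{\lambda_ix_i}{(x_i+I_i(x))^2}>0.$$

Thus $\nu=q^2$ for some $q>0$, and $P(x)=Q$.

In either case, set $I=I(x)$, $u_i=t_i^2x_i/(q^2(x_i+I_i)^2)$ and $J=\mathbf 1+Bu$. We have

$$\partial_iR=\frac{\lambda_iI_i}{(x_i+I_i)^2}-\sum_j\frac{a_{ji}\lambda_jx_j}{(x_j+I_j)^2}.$$

The conditions therefore read $t_i^2I_i/(q^2(x_i+I_i)^2)\le J_i$, with equality if $x_i>0$. This says that $x=X(z,q)$ for $z=(I,J)$. It also gives $u_i=x_iJ_i/I_i=U_i(z,q)$, so $z=T_q(z)$. ∎

### B. Proof of Proposition 4.2

Write $\operatorname{dist}(z,z')=\max_k|\log(z_k/z'_k)|$.

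*Lemma 1:* Let $z,z'$ be positive vectors, let $q,q'>0$, and put $K=\exp(\operatorname{dist}(z,z')+2|\log(q/q')|)$. Then

$$\frac1K\le\frac{X_i(z',q')+I_i}{X_i(z,q)+I_i}\le K.$$

The same holds with $U_i,J_i$ in place of $X_i,I_i$.

*Proof:* Put $y=t_i/(q\sqrt{I_iJ_i})$, $a=I_i'/I_i$ and $b=J_i'q'^2/(J_iq^2)$. Then $a,b\in[1/K,K]$, and the ratio equals

$$\frac{1+(y\sqrt{a/b}-a)^+}{\max(1,y)}.$$

For the upper bound we may assume $y\ge1$, since the numerator is nondecreasing in $y$. The bound is clear if the positive part vanishes. Otherwise the numerator is at most $1-a+y(K+a)/2$. This is at most $Ky$, because $K+a\ge2$ gives

$$y(K-a)/2\ge(K-a)/2\ge1-a.$$

The lower bound is clear if $y\le K$. If $y>K$, put $v=\sqrt{aK}\in[1,K]$. The numerator minus $y/K$ is at least

$$\frac{y(v-1)+K-v^2}{K}\ge\frac{v(K-v)}K\ge0.$$

The claim for $U_i$ follows by exchanging $I$ and $J$. ∎

Put $e=(\mathbf 1-AI,\ \mathbf 1-BJ)$. Multiplying the inequalities of Lemma 1 by the nonnegative entries of $A$ and $B$ and summing gives

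$$K^{-1}(T_q(z)-e)\preceq T_{q'}(z')-e\preceq K(T_q(z)-e).\tag{7}$$

Under (5), $e\succ0$. Suppose that $z'\ne z$ is another fixed point of $T_q$. Then $K=\exp(\operatorname{dist}(z,z'))>1$, and (7) yields $K^{-1}z\prec z'\prec Kz$. This contradicts the definition of $K$.

By Proposition 4.1, $x$ is therefore the unique maximizer of $R-q^2P$. If $P(x)=Q$, every other feasible $x'$ satisfies $R(x')<R(x)+q^2(P(x')-Q)\le R(x)$. ∎

### C. Proof of Proposition 4.3

By (4), $\sum_in_iX_iJ_i=\sum_in_iU_iI_i$. Substitute $I=\mathbf 1+AX$ and $J=\mathbf 1+BU$. The double sums cancel because $n_ib_{ij}=n_ja_{ji}$, leaving $n^TU=n^TX=Q$.

Next, $(X_i+I_i)(U_i+J_i)\ge\max(1,t_i^2/q^2)$. The arithmetic–geometric mean inequality gives

$$(t_i/q-1)^+\le\tfrac12\big(X_i+U_i+(AX)_i+(BU)_i\big).$$

Multiply by $n_i$, sum, and use (1). This gives $P_0(q)\le(1+\delta)Q$. Hence $q\ge\hat q$, and $t_i/q\le s$ for all $i$.

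Since $J_j\ge1$ and $\delta\le1/2$,

$$\delta X_j\le\big(\delta s\sqrt{I_j}-\delta I_j\big)^+\le\tfrac12\delta^2s^2+\big(\tfrac12-\delta\big)I_j.$$

Therefore $I_{\max}\le1+\tfrac12\delta^2s^2+(\tfrac12-\delta)I_{\max}$, which is the stated bound. If the SINRs are at most $\Gamma$, then (4) gives $I_{\max}\le1+\delta\Gamma I_{\max}$. Both arguments apply equally to $J$. ∎

### D. Proof of Theorem 4.2

All constants in this part depend only on $\delta$ and $L$. Let $(z^*,q^*)$ be the solution in Theorem 4.1, and let $x^*$ be the optimal power vector.

*1) Initial interval.* We have $x_i^*\le\sqrt L\,(t_i/q^*-1)^+$, so $Q\le\sqrt L\,P_0(q^*)$. Also, $qP_0(q)$ is nonincreasing and $q^*\ge\hat q$. Hence $\hat q\le q^*\le(1+\delta)\sqrt L\,\hat q$.

*2) Contraction.* Let $\bar T_q=\min(T_q,L'\mathbf 1)$. Take $z,z'\in[1,L']^{2N}$ and put $\omega=\operatorname{dist}(z,z')+2|\log(q/q')|$. Let $y_1\le y_2$ be the $k$th coordinates of $T_q(z)$ and $T_{q'}(z')$, in increasing order.

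If $y_1\ge L'$, the clipped values agree. Otherwise, (7) and $e_k\ge1-\delta L'$ give

$$y_2/y_1-1\le(\exp(\omega)-1)(1-e_k/y_1)\le\kappa(\exp(\omega)-1).$$

Thus the clipped images are at distance at most $\kappa(\exp(\omega)-1)$. Subdivide the segment from $(\log z,\log q)$ to $(\log z',\log q')$ and let the mesh tend to zero. This gives

$$\operatorname{dist}(\bar T_q(z),\bar T_{q'}(z'))\le\kappa\omega.$$

So $\bar T_q$ has a unique fixed point $z(q)$ in the box, with $z(q^*)=z^*$, and

$$\operatorname{dist}(\tilde z,z(q))\le\zeta,\qquad \operatorname{dist}(z(q),z^*)\le\frac{2|\log(q/q^*)|}{1-\kappa}.\tag{8}$$

*3) Perturbations.* Suppose $\omega\le1$, and write $x=X(z,q)$ and $x'=X(z',q')$. Lemma 1 gives $|x_i-x'_i|=O(\omega)(x_i+1)$. Each denominator $x_i+I_i(x)$ therefore changes by a relative amount $O(\omega)$. Hence

$$|P(x)-P(x')|=O(\omega\Theta)\max(P(x),Q),\qquad |R(x)-R(x')|=O(\omega)\sum_i\lambda_i=O(\omega\Theta)R^*.\tag{9}$$

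The last step uses $R^*\ge\sum_i\lambda_i/(2\Theta)$, obtained by setting every $x_i=Q/\sum_jn_j$.

*4) The search.* Take $G$ large and $c_0$ small. By (8), the grid values that bracket $q^*$ are kept, and every kept value has $z(q)\prec L'\mathbf 1$. Such a $z(q)$ is a fixed point of $T_q$ satisfying (5). So $x(q)=X(z(q),q)$ maximizes $R-q^2P$. Adding the optimality inequalities for $q$ and $q^*$ gives

$$(q^2-q^{*2})\big(P(x(q))-Q\big)\le0.$$

By (9), we may assume $|P(\tilde x)-P(x(q))|\le(\epsilon/12)\max(P(\tilde x),Q)$. If Step 3 does not stop, then $P(\tilde x)-Q$ and $P(x(q))-Q$ have the same strict sign at every kept value. Step 4 therefore selects the grid cell containing $q^*$.

Once the logarithmic length of the interval is at most $\zeta$, (8) and (9) force a stop. There are $O(\log(1/\zeta))$ rounds, each costing $O(N^2\log(1/\zeta))$ operations.

*5) The output.* At the stop, $P(x(q))\ge(1-\epsilon/3)Q$. We have $R(\tau x)\ge\tau R(x)$ for $0\le\tau\le1$. Since $x(q)$ maximizes $R-q^2P$,

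$$R(x(q))\ge R\big((1-\epsilon/3)x^*\big)\ge(1-\epsilon/3)R^*.$$

By (9), $R(\tilde x)\ge(1-\epsilon/2)R^*$. The final scaling loses at most a factor $1+\epsilon/4$, which proves the claim. ∎

### E. Proof of Theorem 5.1

We use the following known result [13], [14]. For some $\alpha_0>0$, it is NP-hard to estimate the maximum cut of an $M$-vertex graph of maximum degree three within an additive error $\alpha_0M$. Given such a graph, let $E$ be its edge set and $\mathrm{unc}$ the minimum number of uncut edges.

*1) Constants.* Choose a rational $d$ slightly below $\delta$ and a rational $\Gamma$ slightly above $1/d-1/2$. With $\ell_\infty=1/(1-d\Gamma)$, we can arrange that

$$d\Gamma<1,\quad d\ell_\infty>2,\quad \Gamma<1/\delta-1/2+\eta,\quad (1+\Gamma)\sqrt{\ell_\infty}<s_1+\eta.$$

The sequence $\ell_1=1$, $\ell_{k+1}=1+d\Gamma\ell_k$ increases to $\ell_\infty$. Fix $m\ge1$ such that $\ell=\ell_{m+1}$ satisfies $c:=d\ell>2$. Fix a rational $\beta\in(0,\Gamma)$ so small that, with $\theta=1+\beta$,

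$$(2+\beta)^2<2c,\qquad \theta(1+\Gamma)\sqrt{\ell_\infty}<s_1+\eta.$$

Two further small positive rationals, $\varphi$ and $\rho$, are chosen last. Implied constants below do not depend on $\varphi$, $\rho$ or the graph.

*2) A two-state gadget.*

*Lemma 2:* On $\xi,\xi'\ge0$, the function

$$\psi(\xi,\xi')=\frac{\theta^2\xi}{1+\xi}+\frac{\theta^2\xi'}{1+\xi'+c\xi}-\xi-\xi'$$

has maximum $\beta^2$, attained exactly at the two *states* $(\beta,0)$ and $(0,\beta)$.

*Proof:* Put $y=\sqrt{1+c\xi}$. For fixed $\xi$, the unique best choice is $\xi'=(\theta y-y^2)^+$, with value

$$\beta^2-\frac{(\beta-\xi)^2}{1+\xi}+\big((\theta-y)^+\big)^2.$$

At $\xi=0$ this is $\beta^2$, with $\xi'=\beta$. For $y\ge\theta$ it is at most $\beta^2$, with equality only at $\xi=\beta$. That point does have $y>\theta$, since $c>2+\beta$.

If $1<y<\theta$, then $0<\xi<\beta$ and $y-1=c\xi/(1+y)>(1+\beta/2)\xi$. Thus

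$$0<\theta-y<\beta-(1+\beta/2)\xi\le(\beta-\xi)(1-\xi/2)\le\frac{\beta-\xi}{\sqrt{1+\xi}},$$

and the value is below $\beta^2$. ∎

*3) Coupling the gadgets.* Give each vertex $v$ a pair $f_v=(\xi_v,\xi'_v)\succeq0$, and define

$$\Psi=\sum_v\left[\frac{\theta^2\xi_v}{1+\xi_v+\varphi\sum_{w\sim v}\xi_w}+\frac{\theta^2\xi'_v}{1+\xi'_v+c\xi_v+\varphi\sum_{w\sim v}\xi'_w}-\xi_v-\xi'_v\right].$$

Setting a variable larger than $\theta^2$ to zero increases $\Psi$, so we may restrict all variables to $[0,\theta^2]$. There, Taylor expansion gives

$$\Psi=\sum_v\psi(f_v)-\varphi\sum_{\{v,w\}\in E}\chi(f_v,f_w)+O(\varphi^2M),$$

where

$$\chi(f_v,f_w)=\theta^2\sum_{j\in\{v,w\}}\left[\frac{\xi_v\xi_w}{(1+\xi_j)^2}+\frac{\xi'_v\xi'_w}{(1+\xi'_j+c\xi_j)^2}\right].$$

The function $\chi$ equals $2\beta^2$ on equal states and $0$ on different states.

Let $\pi f$ be a state nearest to $f$, and put $\Delta(f)=\beta^2-\psi(f)$. By Lemma 2 and compactness, $\Delta$ is bounded away from zero outside any neighborhood of the states. Since $\chi$ is continuous, for every $\tau>0$ there is $C_\tau$ with

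$$\chi(f,f')\ge\chi(\pi f,\pi f')-\tau-C_\tau\big(\Delta(f)+\Delta(f')\big).$$

If $3\varphi C_\tau\le1$, the deficits $\Delta(f_v)$ in the vertex sum absorb the last term. This bounds $\Psi$ from above. Assigning states according to a maximum cut bounds $\max\Psi$ from below. Since $\tau$ is arbitrary,

$$\max\Psi=M\beta^2-2\varphi\beta^2\,\mathrm{unc}+o(\varphi)M\quad(\varphi\to0),\tag{10}$$

uniformly over the graphs.

*4) The network.* There are three kinds of users:

- chain users $k$ and $\bar k$ for $1\le k\le m$, with $n=M\rho^{k-m-1}$ and $t^2=(1+\Gamma)^2\ell_k$;
- vertex users $v$ and $\bar v$ for each vertex, with $n=1$ and $t^2=\theta^2\ell$;
- one isolated user $0$, with $n_0=M\rho^{-2m-1}$ and $t_0=\theta$.

Set $Q=n_0\beta$. The nonzero cross gains are as follows, where $1\le k<m$ and $w\sim v$.

| Entry of $A$ | Resulting entry of $B$ |
|---|---|
| $a_{k+1,k}=d$ | $b_{k,k+1}=\rho d$ |
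| $a_{v,m}=d$ | $b_{m,v}=\rho d/M$ |
| $a_{\bar v,v}=d$ | $b_{v,\bar v}=d$ |
| $a_{\bar m,\bar v}=\rho d/M$ | $b_{\bar v,\bar m}=d$ |
| $a_{\bar k,\overline{k+1}}=\rho d$ | $b_{\overline{k+1},\bar k}=d$ |
| $a_{v,w}=a_{\bar v,\bar w}=\varphi$ | $b_{w,v}=b_{\bar w,\bar v}=\varphi$ |

For $\rho\le1$ and $d+3\varphi\le\delta$, the network is δ-coupled. It is realized by the rational data $\sigma^2=h_{i,i}=1$, $h_{i,j}=a_{ij}$ for $i\ne j$, $g_i=n_i$ and $\lambda_i=n_it_i^2$.

*5) The chains.* Consider any fixed point of $T_q$ with $1\le q\le1+O(\rho)$, with or without the vertex users present. Since $I_i,J_i,q\ge1$, we have $X_i,U_i\le t_i^2/4$. The table then gives $J_k=1+O(\rho)$ and $I_{\bar k}=1+O(\rho)$.

Moreover, $I_1=J_{\bar1}=1$, $I_{k+1}=1+dX_k$ and $J_{\overline{k+1}}=1+dU_{\bar k}$. Induction using (4) shows that $I_k$ and $J_{\bar k}$ equal $\ell_k+O(\rho)$, and that all chain SINRs equal $\Gamma+O(\rho)$. In particular,

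$$1+dx_m=\ell+O(\rho),\qquad x_{\bar m}=\Gamma+O(\rho),\tag{11}$$

and likewise $1+dU_{\bar m}=\ell+O(\rho)$.

*6) The optimal revenue.* Let $\Phi=R-P$ for the network without user $0$, and let $\Phi^*$ be its maximum. Let $\Phi_0$ be its maximum with the vertex users silent. The ratio $\Phi_0/M$ does not depend on the graph.

Fix chain powers satisfying (11). Switch on the vertex users with bounded powers $x_v=\ell\xi_v$ and $x_{\bar v}=\xi'_v$. Their own terms in $\Phi$ sum to

$$\ell\Psi+(\ell-1)\sum_v\xi'_v+O(\rho M).$$

Among the chain users, only $\bar m$ is affected. Its interference rises from $1$ to $1+y$, where $y=(\rho d/M)\sum_v\xi'_v$. Its payment falls by

$$\frac M\rho(1+\Gamma)^2\ell_m\frac{x_{\bar m}\,y}{(1+x_{\bar m})(1+x_{\bar m}+y)}=d\Gamma\ell_m\sum_v\xi'_v+O(\rho M).$$

Since $d\Gamma\ell_m=\ell-1$, the net change in $\Phi$ is $\ell\Psi+O(\rho M)$.

By Proposition 4.1 and step 5, the maximizers defining $\Phi^*$ and $\Phi_0$ are bounded and satisfy (11). Removing the vertex users from the former gives an upper bound on $\Phi^*$. Adding a maximizer of $\Psi$ to the latter gives a lower bound. Together,

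$$\Phi^*=\Phi_0+\ell\max\Psi+O(\rho M).$$

User $0$ contributes $n_0[\beta^2-(\beta-x_0)^2/(1+x_0)]$ to $R-P$. Thus $R^*\le Q+n_0\beta^2+\Phi^*$. Conversely, a maximizer of $\Phi$ causes interference $P'=O(M\rho^{-m})$ at the MBS. For small $\rho$, the choice $x_0=\beta-P'/n_0$ is nonnegative and meets the margin exactly. It falls short of the upper bound by at most $P'^2/n_0=O(\rho M)$. With (10), we obtain

$$R^*=C_0M-2\ell\beta^2\varphi\,\mathrm{unc}+o(\varphi)M+O(\rho M),\tag{12}$$

where $C_0$ depends on the parameters but not on the graph.

*7) Load and SINRs.* From $n_0(\theta/\hat q-1)\le(1+\delta)n_0\beta$ we get $1/\hat q\le\theta$. Hence $s\le\theta(1+\Gamma)\sqrt{\ell_\infty}<s_1+\eta$.

Take any SE and a corresponding solution of (3). Feasibility gives $x_0=(\theta/q-1)^+\le\beta$, so $q\ge1$. The other users then cause interference $O(M\rho^{-m})$. Thus $x_0=\beta-O(\rho)$ and $q=1+O(\rho)$.

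Step 5 now applies, so the chain SINRs are $\Gamma+O(\rho)$. Also $I_v,J_{\bar v}\ge\ell-O(\rho)$, so by (4) the vertex SINRs are at most $\beta+O(\rho)$. For small $\rho$, all SINRs are below $1/\delta-1/2+\eta$.

*8) Conclusion.* Fix $\varphi$, and then $\rho$, so small that the requirements above hold and the errors in (12) total at most $\ell\beta^2\varphi\alpha_0M$. All parameters are now constants. The network is constructible in polynomial time, and $R^*\le\sum_i\lambda_i\le C_1M$ for a constant $C_1$.

For a small enough constant $\alpha$, a $(1+\alpha)$-approximation of $R^*$, together with a fixed rational approximation of $C_0$, determines $\mathrm{unc}$ within $\alpha_0M$. This is NP-hard. ∎
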